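\documentclass[12pt]{article}
\usepackage{enumerate,amsmath,amssymb}
\newcommand{\QED}{\hspace*{\fill}\rule{2.5mm}{2.5mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\noindent{\bf Proof\ }}{\QED\par\medskip}

\begin{document}
\begin{center}
{\large\bf Divergence of sample quantiles by comparing two coins}\\
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For an i.i.d.\ sample and $0<p<1$, the left and right sample quantiles
at $p$ almost surely have the left distribution quantile as their
liminf and the right distribution quantile as their limsup. Thus they
converge exactly when the two distribution quantiles agree. We give a
short proof of this known theorem from first principles. Convergence
and divergence both follow from one inequality, which compares the
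probabilities that two coins assign to the same finite string of
tosses. No law of large numbers, normal approximation, 0--1 law or
martingale theorem is assumed.
\end{abstract}

\section{Introduction}

A distribution function $F$ has a left and a right quantile at $p$,
\[lq_F(p)=\inf\{x \mid F(x)\geq p\},\qquad
  rq_F(p)=\inf\{x \mid F(x)>p\}.\]
Replacing $F$ by the empirical distribution function $F_n$ of an
i.i.d.\ sample gives the sample quantiles. Their almost sure
convergence when $lq_F(p)=rq_F(p)$ is classical; see Serfling
\cite{serfling}. Their oscillation when $lq_F(p)<rq_F(p)$ goes back at
least to Feldman and Tucker \cite{feldman-tucker}. Hosseini
\cite[Theorem 2.5]{hosseini} describes both cases in a four-part
theorem, which is Theorem \ref{main} below.

The proof in \cite{hosseini} obtains convergence from the
Glivenko--Cantelli Theorem. It obtains divergence from the
Berry--Esseen bound and the second Borel--Cantelli Lemma, applied to
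growing blocks of observations. It then locates the limit points by
means of an auxiliary variable in which the gap between the quantiles
is closed. One can write a shorter proof by quoting two facts: the
strong law of large numbers, and the fact that a nondegenerate centered
random walk changes sign infinitely often. But these facts carry the
whole difficulty. The second is usually derived from the central limit
theorem and a 0--1 law, from the Chung--Fuchs recurrence theorem, or
from martingale convergence or optional stopping (see \cite{durrett}
for these tools).

Section \ref{limit-theory} quotes neither fact. We write down the
likelihood ratio of a coin of bias $\theta>p$ to a coin of bias $p$
and use it twice (Lemma \ref{coin}). The first use shows that the
proportion of heads of the $\theta$-coin eventually stays above $p$.
The second shows, on letting $\theta\downarrow p$, that the proportion
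of heads of the $p$-coin exceeds $p$ infinitely often. So divergence
is deduced from convergence and needs no tool of its own. All four
parts of the theorem are then read off together.

The devices in the lemma are old. Its first half is Chernoff's bound
\cite{chernoff}. Summing a likelihood ratio inequality over the
strings that first cross a boundary is Wald's method \cite{wald}.
Sending an exponential parameter to zero is a familiar way to show
that simple random walk has finite hitting times; Williams
\cite[Section 10.12]{williams} does this with optional stopping, and
that is the closest argument we know to the second half of the lemma.
Our contribution is the arrangement in which a single inequality
proves the entire quantile theorem.

\section{Limit theory}
\label{limit-theory}

Throughout, $X_1,X_2,\cdots$ are i.i.d.\ with an arbitrary distribution
function $F$, and $F_n(x)=\#\{i\leq n \mid X_i\leq x\}/n$. We first
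fix some terms and recall the only general result that we use.

\begin{definition}
Events $A_1,A_2,\cdots$ occur infinitely often (i.o.) on the set
$\cap_{N}\cup_{n\geq N}A_n$, and eventually on the set
$\cup_{N}\cap_{n\geq N}A_n$.
\end{definition}

\begin{theorem}(First Borel--Cantelli Lemma)\label{bc}\\
If $\sum_n P(A_n)<\infty$, then $P(A_n\;i.o.)=0$.
\end{theorem}

\begin{proof}
$P(A_n\;i.o.)\leq\sum_{n\geq N}P(A_n)$, which tends to $0$ as
$N\rightarrow\infty$.
\end{proof}

\begin{theorem}(Quantile Convergence/Divergence Theorem
\cite{hosseini})\label{main}\\
Let $0<p<1$. With probability one, all of the following hold.
\begin{enumerate}[a)]
\item If $lq_F(p)=rq_F(p)$, then $lq_{F_n}(p)$ and $rq_{F_n}(p)$
converge to this common value.
\item If $lq_F(p)<rq_F(p)$, then neither $lq_{F_n}(p)$ nor
$rq_{F_n}(p)$ converges.
\item If $lq_F(p)<rq_F(p)$, then for every $\epsilon>0$, eventually
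\[lq_{F_n}(p),\,rq_{F_n}(p)\in
 (lq_F(p)-\epsilon,lq_F(p)]\cup[rq_F(p),rq_F(p)+\epsilon).\]
\item In either case,
\[\liminf_{n\rightarrow\infty}lq_{F_n}(p)
 =\liminf_{n\rightarrow\infty}rq_{F_n}(p)=lq_F(p),\]
\[\limsup_{n\rightarrow\infty}lq_{F_n}(p)
 =\limsup_{n\rightarrow\infty}rq_{F_n}(p)=rq_F(p).\]
\end{enumerate}
\end{theorem}

\noindent{\bf Remark.} Part d) is printed in \cite{hosseini} with
$rq_F(p)$ as the value of the liminf. This is a misprint: the abstract
and the proof there have $lq_F(p)$. The endpoints $p=0,1$ are treated
at the end of this section.

\medskip
Consider first a fair coin with faces $\pm1$. Both sample medians
equal $1$ when more than half of the tosses are $1$, and both equal
$-1$ when more than half are $-1$. So the question is how often a
count of heads exceeds a given fraction of the tosses. The same is
true for general $F$ and $p$, and the next lemma gives the answer.

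\begin{lemma}\label{coin}
Let $0<p<1$. Under $P_\theta$, let $S_n$ be the number of heads in the
first $n$ of a sequence of independent tosses, each giving heads with
probability $\theta$.
\begin{enumerate}[(i)]
\item If $\theta>p$, then $P_\theta(S_n>np\mbox{ eventually})=1$.
\item If $\theta\geq p$, then $P_\theta(S_n>np\;\,i.o.)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $\theta=1$ is trivial. For $p<\theta<1$ put
\[a=\frac{\theta}{p},\qquad b=\frac{1-\theta}{1-p},\qquad
  t=\frac{a}{b},\qquad \rho=a^pb^{1-p}.\]
Since $a>b>0$, we have $t>1$, and $\rho<pa+(1-p)b=1$ by the inequality
of weighted arithmetic and geometric means. For a string of $n$ tosses
with $k$ heads, the ratio of its probabilities under $P_\theta$ and
$P_p$ is $a^kb^{n-k}=\rho^n t^{k-np}$. Hence, if an event $A$ is
determined by the first $n$ tosses and $S_n\leq np+c$ on $A$, summing
over its strings gives
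\begin{equation}\label{compare}
P_\theta(A)\leq\rho^n\,t^c\,P_p(A).
\end{equation}

(i) Taking $c=0$ gives $P_\theta(S_n\leq np)\leq\rho^n$. This is
summable, so Theorem \ref{bc} applies.

(ii) By (i), only the statement for $P_p$ remains. Fix $N\geq1$. For
$n\geq N$, let $A_n$ be the event that $n$ is the first index
$m\geq N$ with $S_m>mp$. On $A_n$ we have $S_n\leq np+N$: for $n=N$
because $S_N\leq N$, and for $n>N$ because
$S_n\leq S_{n-1}+1\leq(n-1)p+1$. The $A_n$ are disjoint, so for every
$\theta\in(p,1)$, part (i) and (\ref{compare}) give
\[1=\sum_{n\geq N}P_\theta(A_n)\leq t^N\sum_{n\geq N}P_p(A_n)
  =t^N P_p(S_n>np\mbox{ for some }n\geq N).\]
Let $\theta\downarrow p$. Then $t\rightarrow1$, so the last
probability is $1$. Intersecting over $N$ proves (ii).
\end{proof}

\begin{proof}(Theorem \ref{main})\\
Write $l=lq_F(p)$, $r=rq_F(p)$, $L_n=lq_{F_n}(p)$ and
$R_n=rq_{F_n}(p)$. Since $F_n$ jumps only at the observations, $L_n$
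and $R_n$ are among $X_1,\cdots,X_n$. The definitions give
$L_n\leq R_n$ and, for every real $x$,
\begin{align*}
\#\{i\leq n \mid X_i\leq x\}>np\quad&\Rightarrow\quad R_n\leq x,\\
\#\{i\leq n \mid X_i\geq x\}>n(1-p)\quad&\Rightarrow\quad L_n\geq x.
\end{align*}
(In the first case $F_n(x)>p$; in the second $F_n(y)<p$ for all
$y<x$.) Each count is the number of heads in $n$ independent tosses.
So Lemma \ref{coin} applies to the first count, and, with $1-p$ in
place of $p$, to the second.

For each integer $j\geq1$, the definitions of $r$ and $l$ give
$P(X_1\leq r+1/j)>p$ and $P(X_1\geq l-1/j)>1-p$. By part (i) of the
lemma, almost surely, for every $j$,
\begin{equation}\label{outer}
l-1/j\leq L_n\leq R_n\leq r+1/j\quad\mbox{eventually}.
\end{equation}
Next, $P(X_1\leq l)\geq p$ by right continuity of $F$, and
$P(X_1\geq r)\geq1-p$ because $F(y)\leq p$ for all $y<r$. By part (ii)
of the lemma, almost surely,
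\begin{equation}\label{inner}
L_n\leq R_n\leq l\;\;i.o.\qquad\mbox{and}\qquad
r\leq L_n\leq R_n\;\;i.o.
\end{equation}
Together, (\ref{outer}) and (\ref{inner}) give d), and d) gives a) and
b). Finally, if $l<r$, then $P(l<X_1<r)\leq1-p-(1-p)=0$. So almost
surely no observation, and hence no $L_n$ or $R_n$, lies in $(l,r)$.
Combining this with (\ref{outer}) for $1/j<\epsilon$ gives c).
\end{proof}

\noindent{\bf Remark.} At $p=0$ and $p=1$, with
$\inf\emptyset=\infty$, each sample quantile converges almost surely
in $[-\infty,\infty]$ to the corresponding quantile of $F$, whatever
$F$ is. Indeed, $lq_{F_n}(0)=lq_F(0)=-\infty$. Also
$rq_{F_n}(0)=\min_{i\leq n}X_i$ is nonincreasing, is almost surely at
least $rq_F(0)$, and exceeds any given $x>rq_F(0)$ with probability
$(1-F(x))^n\rightarrow0$. The case $p=1$ is symmetric, with the
maximum in place of the minimum. Thus a) holds for all $p\in[0,1]$.
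Parts b)--d) need $0<p<1$: for the $\pm1$ coin,
$lq_F(0)=-\infty<-1=rq_F(0)$, yet both sample quantiles at $0$ are
almost surely eventually constant.

\begin{thebibliography}{9}

\bibitem{chernoff}
H.~Chernoff. A measure of asymptotic efficiency for tests of a
hypothesis based on the sum of observations.
{\em Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem{durrett}
R.~Durrett. {\em Probability: Theory and Examples}. Fourth edition,
Cambridge University Press, 2010.

\bibitem{feldman-tucker}
D.~Feldman and H.~G. Tucker. Estimation of non-unique quantiles.
{\em Annals of Mathematical Statistics}, 37:451--457, 1966.

\bibitem{hosseini}
R.~Hosseini. Divergence of sample quantiles. arXiv:1005.2781, 2010.

\bibitem{serfling}
R.~J. Serfling. {\em Approximation Theorems of Mathematical
Statistics}. Wiley, 1980.

\bibitem{wald}
A.~Wald. Sequential tests of statistical hypotheses.
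{\em Annals of Mathematical Statistics}, 16:117--186, 1945.

\bibitem{williams}
D.~Williams. {\em Probability with Martingales}. Cambridge University
Press, 1991.

\end{thebibliography}
\end{document}
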